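# Lazy Derivative-Free Sequential Quadratic Programming and the Constraint Evaluation Cost of Online Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free stochastic sequential quadratic programming produces asymptotically normal estimates of the solution and multipliers of an equality-constrained stochastic program. It calls the black-box constraints several times per sample, although the constraints carry no noise. We ask how many of these calls are needed. For $d$ variables and $m$ constraints, we give a locally convergent method with the same limiting distribution that evaluates the objective twice per sample and the constraints only $O(\log\log k)$ times during the first $k$ samples. We prove a matching lower bound for every randomized online method that maintains a $\sqrt k$-consistent primal-dual estimate. The optimal coefficient of $\log\log k$ has order $(d^2-m^2)/\log(d-m+1)$ in all dimensions, and it is asymptotic to $(d^2-m^2)/(2\log(d-m))$ as $d-m\to\infty$. Much of this cost can come from keeping the multipliers current. If they are requested only once, the coefficient can drop by a factor of order $\sqrt d$.

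## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\quad c(x)=0, \tag{1}
$$

where $c:\mathbb R^d\to\mathbb R^m$ is deterministic, $1\le m<d$, and independent samples $\xi_1,\xi_2,\dots$ arrive in a stream. Both $F(\cdot;\xi)$ and $c$ are available only through their values. After each sample, we want an estimate of a local solution $x^\star$ and its Lagrange multiplier $\lambda^\star$.

When derivatives are available, (1) can be solved by stochastic sequential quadratic programming (SSQP), introduced by Berahas et al. (2021). Na and Mahoney (2025) proved asymptotic normality of the SSQP iterates, and Duchi and Ruan (2021) identified the optimal limiting covariance.

Na (2025) removed the need for derivatives by applying the simultaneous perturbations of Spall (1992) to both objective and constraints. With Rademacher directions $\Delta$ and the best stepsize, the resulting DF-SSQP method satisfies $\sqrt k\,(x_k-x^\star,\lambda_k-\lambda^\star)\Rightarrow\mathcal N(0,\Sigma^\star)$, where

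$$
\Sigma^\star=(W^\star)^{-1}\operatorname{diag}(\Omega^\star,0)(W^\star)^{-1},\qquad 
\Omega^\star=\mathbb E\big[\Delta\Delta^T\operatorname{Cov}(\nabla F(x^\star;\xi))\Delta\Delta^T\big], \tag{2}
$$

and $W^\star$ is the KKT matrix. Ye and Na (2026) obtained the same limit for averaged iterates with a sketched linear solver, together with a functional central limit theorem.

Both methods use five constraint values per sample. Yet objective and constraints play different roles. Each sample is new information about the objective, whereas $c$ is one fixed function, and evaluating it may require an expensive simulation. This leads to our question:

> *How many constraint evaluations are needed to maintain a $\sqrt k$-consistent estimate of $(x^\star,\lambda^\star)$ throughout the first $k$ samples?*

We answer it for the more general target consisting of $x^\star$ and the first $q$ multipliers, $0\le q\le m$. Put

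$$
p=d-m,\qquad Q=pq+\tfrac12p(p+1).
$$

The answer has the form $\kappa_q\log\log k$, and we prove

$$
\frac{Q}{1+\log(p+1)}\ \le\ \kappa_q\ \le\ \min_{L\in\{2,4,\dots,2d\}}\frac{Q+2d+1+L(p+q+2)}{\log(1+L/2)}. \tag{3}
$$

The method behind the upper bound has the covariance (2), so the reduction from $5k$ evaluations costs nothing in the limit. The lower bound holds even for methods that know $F$ and see the samples. For the full primal-dual pair, (3) gives

$$
\kappa_m=(1+o(1))\,\frac{d^2-m^2}{2\log(d-m)}\qquad\text{as }d-m\to\infty,\text{ uniformly in }m. \tag{4}
$$

In contrast, $\kappa_0=O((p^2+m)/\log d)$, and $d+1$ further evaluations produce all multipliers at any single time. For $m=p^2$, keeping the multipliers current is therefore more expensive than computing them once, by a factor of order $\sqrt d$.

The reason is that the samples disclose the position of $x^\star$ gradually. The multipliers depend on $\nabla c(x^\star)$, but a method can only probe $c$ around its current estimate. When the estimate moves, the method must either measure the Jacobian again or extrapolate it. Extrapolation requires $Q$ second derivatives, which themselves become outdated. The lower bound turns this choice into an inequality between the evaluation counts at three sample sizes.

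Our method combines known devices. Reusing old derivative information over several steps goes back to Shamanskii (1967) and Brent (1973), and underlies the lazy Hessians of Doikov et al. (2023). For $q=0$ and $q=m$, the curvature we store corresponds to the two-sided and one-sided projected Hessians of Nocedal and Overton (1985). Our extra normal step follows Coleman and Conn (1982). We also use the averaging of Polyak and Juditsky (1992) and a control variate of the type in Hanzely et al. (2018). In convex problems with derivatives, Mahdavi et al. (2012) and Zhang et al. (2013) reduce the number of projections, which is a different resource.

Lower bounds on superlinear convergence are known for deterministic problems (Brent et al., 1973; Arjevani et al., 2019). Dimension-dependent bounds have recently been proved for exact function values (Kerger, 2026; Wu et al., 2026) and for transpose-free linear solvers (Dereziński et al., 2026). These results concern computing a solution once. By Proposition 3.8 below, that task cannot account for the term $pq$ in (3). Our use of Gaussian priors against adaptive linear measurements is standard in information-based complexity (Traub et al., 1988). To our knowledge, the bounds (3)–(4) and the separation between online and one-time multiplier estimation are new.

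### 1.1 Notation

Norms are Euclidean or operator norms, and $\sigma_\ell$ denotes the $\ell$-th largest singular value. We write $G=\nabla c$, $G^\star=G(x^\star)$, and

$$
H^\star=\nabla^2f(x^\star)+\sum_j(\lambda^\star)^j\nabla^2c^j(x^\star),\qquad 
W^\star=\begin{pmatrix}H^\star&(G^\star)^T\\G^\star&0\end{pmatrix}.
$$

The target $z^\star$ consists of the first $d+q$ entries of $(x^\star,\lambda^\star)$, and $\Sigma_q^\star$ is the corresponding block of $\Sigma^\star$.

For $A\in\mathbb R^{m\times d}$ of full row rank, let $A^\dagger=A^T(AA^T)^{-1}$. Let $P(A)$ be the orthogonal projector onto $\ker A$. Let $S(A)$ be the orthogonal projector onto the kernel of the last $m-q$ rows of $A$, so that $S(A)=I$ when $q=m$. These projectors have ranks $p$ and $p+q$. We abbreviate $P^\star=P(G^\star)$ and $S^\star=S(G^\star)$.

### 1.2 Structure of the paper

Section 2 describes the method and Section 3 gives its limiting distribution. Section 4 gives the lower bound and derives (3) and (4). Section 5 concludes. The proofs are collected in the appendices.

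## 2 Lazy Derivative-Free Stochastic Sequential Quadratic Programming

The method takes SQP steps on a quadratic model of the constraints. It evaluates the true constraints only when it updates the model.

### 2.1 Constraint models via finite differences

The model is

$$
\tilde c(x)=c(a)+\bar G(x-a)+\tfrac12T[x-a,x-a],
$$

where $T$ is a symmetric bilinear map with values in $\mathbb R^m$. We also store a reference Jacobian $G_0$. Given a point $x$ and a spacing $h$, there are two updates.

**Rebuild.** Let $G_0$ be the forward-difference Jacobian at $x$, and set $(a,\bar G)=(x,G_0)$. Choose an orthonormal basis $u_1,\dots,u_d$ whose first $p$ vectors span the range of $P(G_0)$ and whose first $p+q$ vectors span the range of $S(G_0)$. For $1\le i\le p$ and $i\le j\le p+q$, set

$$
T[u_i,u_j]=T[u_j,u_i]=\frac{c(x+hu_i+hu_j)-c(x+hu_i)-c(x+hu_j)+c(x)}{h^2}.
$$

Set the other entries to zero. There are $Q$ such pairs, so a rebuild costs at most $Q+2d+1$ evaluations.

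**Refresh.** Keep $G_0$ and $T$. The new center is $a=x-G_0^\dagger c(x)$. Let $A$ be the Jacobian of the old model at $a$, and let the columns of $Z$ be an orthonormal basis of the range of $S(A)$. Let $Y\in\mathbb R^{m\times(p+q)}$ contain the forward differences of $c$ at $a$ along these columns, and set

$$
\bar G=A+(Y-AZ)Z^T.
$$

A refresh costs $p+q+2$ evaluations.

### 2.2 Algorithm design

The method starts from a ball of radius $R$ that contains $x^\star$. We place its center at the origin and write $\operatorname{Proj}_R$ for the projection onto it. The other parameters are a stepsize $\alpha$ and an even integer $L\in[2,2d]$. Samples are processed in blocks $b=4,5,\dots$, with

$$
n_b=b^{2L+5},\qquad \delta_b=b^{-L-2.1},\qquad h_b=R^2\delta_b^2,\qquad B_0=4,\qquad B_{i+1}=B_i^{1+L/2}.
$$

**Algorithm 1.** Set $x_4=v_4=0$. For $b=4,5,\dots$:

1. If $b=B_i$ for some $i$, rebuild at $(x_b,h_b)$. Then, if $b=B_i^{1+l/2}$ for some $i$ and some $l\in\{0,\dots,L-1\}$, refresh at $(x_b,h_b)$.
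2. For each of the next $n_b$ samples $\xi_t$, draw an independent Rademacher vector $\Delta_t$ and compute
$$
Y_t=\frac{F(x_b+h_b\Delta_t;\xi_t)-F(x_b-h_b\Delta_t;\xi_t)}{2h_b}.
$$
3. Form the block averages
$$
g_b=v_b+\frac1{n_b}\sum_t(Y_t-\Delta_t^Tv_b)\Delta_t,\qquad v_{b+1}=\frac1{n_b}\sum_tY_t\Delta_t .
$$
4. With $G_b=\nabla\tilde c(x_b)$, set
$$
\lambda_b=-(G_b^\dagger)^Tg_b,\qquad x_{b+1}=\operatorname{Proj}_R\big(x_b-\alpha P(G_b)g_b-G_b^\dagger\tilde c(x_b)\big).
$$

After $k$ samples, average $(x_b,\lambda_b)$ over the completed blocks with weights $n_b$. Report the first $d+q$ entries as $\hat z_k$, or report zero if no block is complete.

The displacement in Step 4 minimizes $g_b^Tu+\|u\|^2/(2\alpha)$ subject to $\tilde c(x_b)+G_bu=0$, so it is an SQP step. No Hessian of the objective is estimated, and no sample is stored.

## 3 Local Asymptotic Normality

We work under two assumptions, with constants $\Upsilon\ge2$ and $R\in(0,1)$.

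**Assumption 3.1.** The functions $f$ and $c$ are $C^3$, and their derivatives of orders one to three are bounded by $\Upsilon$ on the unit ball. There is a KKT pair $(x^\star,\lambda^\star)$ such that $\|x^\star\|<R$, $\sigma_m(G^\star)\ge1/\Upsilon$, and $u^TH^\star u\ge\|u\|^2/\Upsilon$ for all $u\in\ker G^\star$.

**Assumption 3.2.** Each $F(\cdot;\xi)$ is $C^1$, and $\sup_{\|x\|\le1}\mathbb E\|\nabla F(x;\xi)\|^3<\infty$.

In this section, $\alpha=1/(16\Upsilon^7)$ and $R\le R_0$, where $R_0>0$ is small enough. Both $R_0$ and the constants denoted by $C$ depend only on $(d,\Upsilon)$. The analysis is thus local, as is the normality theory of Na (2025), which assumes that the iterates converge to $x^\star$. A fixed number of iterations of any convergent method supplies the initial ball with probability close to one.

### 3.1 Guarantees for the constraint model

A rebuild estimates

$$
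T^\star[u,v]=\nabla^2c(x^\star)[P^\star u,S^\star v]+\nabla^2c(x^\star)[S^\star u,P^\star v]-\nabla^2c(x^\star)[P^\star u,P^\star v].
$$

Note that $T^\star[P^\star u,S^\star v]=\nabla^2c(x^\star)[P^\star u,S^\star v]$. We measure a model by two errors:

$$
\begin{aligned}
\text{coarse error}&=\|G_0-G^\star\|+\|T-T^\star\|+\|\nabla\tilde c(x^\star)-G^\star\|,\\
\text{fine error}&=\|\tilde c(x^\star)\|+\|(\nabla\tilde c(x^\star)-G^\star)S^\star\|.
\end{aligned}
$$

Only the fine error has to stay below the sampling error. The first lemma shows that the coarse error determines how much a refresh gains.

**Lemma 3.3.** There is $\eta_0=\eta_0(d,\Upsilon)>0$ such that the following hold for $\rho\le\eta\le\eta_0$.

(a) After a rebuild with $\|x-x^\star\|+h\le\eta$, both errors are at most $C\eta$.

(b) Suppose that the coarse error is at most $\eta$, that the fine error and $\|x-x^\star\|$ are at most $\rho$, and that $h\le\eta\rho$. After a refresh, the coarse error is at most $C\eta$ and the fine error is at most $C\eta\rho$.

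*Proof.* See Appendix B.1.

We always have $\|x_b-x^\star\|\le2R$ and $h_b\le R^2$, and each rebuild is followed by $L\le2d$ refreshes. Hence all models in Algorithm 1 have both errors at most $CR$, and all matrices to which we apply $\dagger$ have full row rank.

### 3.2 Guarantees for the iterates

Let $\eta_b$ and $\epsilon_b$ be the coarse and fine errors of the model used in block $b$. Put

$$
e_b=x_b-x^\star,\qquad \zeta_b=g_b-\nabla f(x_b),\qquad \varrho_b=\epsilon_b+\eta_b\|e_b\|+\|e_b\|^2+\|\zeta_b\|^2 .
$$

Let $\tilde H=\nabla^2f(x^\star)+\sum_j(\lambda^\star)^j(T^\star)^j$. Then $S^\star\tilde HP^\star=S^\star H^\star P^\star$.

**Lemma 3.4.** Almost surely, $\|\zeta_b\|\le\delta_b$ and $\|v_{b+1}-\nabla f(x_b)\|\le\delta_b$ for all large $b$.

**Lemma 3.5.** Suppose $\|\zeta_b\|\le1$, and let $x_{b+1}^\circ$ be the point in Step 4 before projection. Up to remainders of norm at most $C\varrho_b$,

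$$
x_{b+1}^\circ-x^\star=P^\star(I-\alpha\tilde H)e_b-\alpha P^\star\zeta_b, \tag{5}
$$

$$
(S^\star-P^\star)(\tilde He_b+\zeta_b)+S^\star(G^\star)^T(\lambda_b-\lambda^\star)=0. \tag{6}
$$

An early update may take place at a poor iterate. The next lemma shows that the fixed schedule recovers from this.

**Lemma 3.6.** Almost surely, $\|e_b\|\le C\delta_b$ and $\varrho_b\le C\delta_b/b$ for all large $b$.

*Proofs.* See Appendices B.2–B.4.

We can now state the upper bound. Let $N_k$ be the number of constraint evaluations made by the time $\hat z_k$ is reported.

**Theorem 3.7.** Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies

$$
N_k\le\big(Q+2d+1+L(p+q+2)\big)\Big(1+\frac{\log\log(k+4)}{\log(1+L/2)}\Big)
$$

on every run. Moreover, the process $t\mapsto t\sqrt k\,(\hat z_{\lfloor tk\rfloor}-z^\star)$ on $[0,1]$ converges weakly to a Brownian motion with covariance $\Sigma_q^\star$. In particular,

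$$
\sqrt k\,(\hat z_k-z^\star)\Rightarrow\mathcal N(0,\Sigma_q^\star).
$$

*Proof.* See Appendix B.5.

Confidence intervals require no further evaluations. If $w^T\Sigma_q^\star w>0$, the continuous mapping theorem gives

$$
\frac{\sqrt k\,w^T(\hat z_k-z^\star)}{\big(k^{-2}\sum_{i\le k}i^2\,(w^T(\hat z_i-\hat z_k))^2\big)^{1/2}}
\Rightarrow\frac{\mathsf B(1)}{\big(\int_0^1(\mathsf B(t)-t\mathsf B(1))^2dt\big)^{1/2}},
$$

where $\mathsf B$ is a standard Brownian motion. This is the random-scaling pivot of Lee et al. (2022), also used by Ye and Na (2026).

If the multipliers are needed only once, the cheapest version of the method suffices.

**Proposition 3.8.** Run Algorithm 1 with $q=0$. After $k$ samples, let $\hat x$ be its output and let $\bar g$ be the corresponding weighted average of the $g_b$. Use $d+1$ evaluations to compute the forward-difference Jacobian $\hat G$ at $\hat x$ with spacing $1/k$, and set $\hat\lambda=-(\hat G^\dagger)^T\bar g$. Then $\sqrt k\,(\hat x-x^\star,\hat\lambda-\lambda^\star)\Rightarrow\mathcal N(0,\Sigma^\star)$.

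*Proof.* See Appendix B.6.

## 4 Lower Bound on Constraint Evaluations

An *online method* reports $\hat z_k$ before it receives $\xi_{k+1}$. Between arrivals, it may evaluate $c$ at finitely many arbitrary points. Its decisions are measurable functions of the samples received, the earlier answers, and an independent random seed. Memory and computation are unrestricted, and $N_k$ may be random.

Fix an integer $s\ge3$, and let $\Upsilon\ge2$ and $R\in(0,1)$ be arbitrary. Let $\mathfrak P_s$ be the class of problems that satisfy Assumptions 3.1 and 3.2 and have $c\in C^s$, with derivatives of orders one to $s$ bounded by $\Upsilon$ on the unit ball. We consider methods such that, for every problem in $\mathfrak P_s$,

$$
\|\hat z_k-z^\star\|=O_p(k^{-\beta})\ \text{ for all }\beta<\tfrac12,\qquad \mathbb P(N_k\le\kappa\log\log k)\to1. \tag{7}
$$

No uniformity over the class is required. In this section, constants may depend on $d$, $s$ and the parameter $\gamma$ below.

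### 4.1 A random family of problems

Write $x=(y,w,x^d)\in\mathbb R^p\times\mathbb R^{m-1}\times\mathbb R$. Let $q'=\min\{q,m-1\}$, and let $w'$ and $\lambda'$ denote the first $q'$ entries of $w$ and $\lambda$. Take

$$
F(x;\xi)=\tfrac12\|y\|^2-\xi^Ty+x^d,\qquad \xi\sim\mathcal N(\mu,I_p),\qquad c(x)=\big(w,\ x^d-\Phi(y,w')\big).
$$

At a KKT point the last multiplier equals $-1$, and

$$
\nabla\Phi(y^\star,0)=\big(\mu-y^\star,\ -(\lambda^\star)'\big). \tag{8}
$$

Let $\mathcal U$ be the space of polynomials in $(u,v)\in\mathbb R^p\times\mathbb R^{q'}$ spanned by the monomials $u^i$, $u^iu^l$, $v^i$ and $v^iu^l$. We give it the Euclidean norm of the coefficients. Its dimension is

$$
D=\tfrac12p(p+3)+q'(p+1)\ge Q .
$$

Fix $\gamma>1$ and put $r_j=\exp(-\gamma^j)$. Tile $\mathbb R^p$ by cubes $K=y_K+r_j[-1,1)^p$, and call those that meet the unit ball the *cells of level $j$*. Choose a smooth function $\psi_j$ with compact support in $(-1,1)^{p+q'}$ that equals one near $[-1+1/j,1-1/j]^{p+q'}$ and satisfies $\|\psi_j\|_{C^s}\le Cj^s$. Define

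$$
\Phi(y,w')=\sum_{j\ge j_0}\ \sum_{K\text{ of level }j}\gamma^{-j}r_j^s\,(\psi_j\pi_{j,K})\Big(\frac{y-y_K}{r_j},\frac{w'}{r_j}\Big),
$$

where the $\pi_{j,K}$ are independent standard Gaussian elements of $\mathcal U$. Independently, draw $\mu\sim\mathcal N(0,I_p)$.

Define the events

$$
\mathcal A_0=\{\|\Phi\|_{C^s}\le R/10\},\qquad \mathcal A=\mathcal A_0\cap\{\|\mu\|\le R/4\}.
$$

Let $\mathcal H_k$ be the $\sigma$-algebra generated by $\Phi$, the seed, and $\xi_1,\dots,\xi_k$. A *slab* is the region between two parallel hyperplanes. The first lemma says that even a method that knows $c$ cannot locate $y^\star$ ahead of the samples.

**Lemma 4.1.** For $j_0$ large enough, $\mathbb P(\mathcal A)>0$, and on $\mathcal A$ the problem belongs to $\mathfrak P_s$. On $\mathcal A_0$ there is a unique KKT point, and the conditional density of $y^\star$ given $\mathcal H_k$ is at most

$$
C(k+1)^{p/2}\exp\big(-(k+1)\|y-y_k\|^2/8\big)
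$$

for an $\mathcal H_k$-measurable point $y_k$. In particular, an $\mathcal H_k$-measurable slab of width $t$ contains $y^\star$ with conditional probability at most $C\sqrt{k+1}\,t$.

*Proof.* See Appendix C.1.

### 4.2 Counting evaluations across scales

For $u\in\mathbb R^p$, define the linear map $E_u:\mathcal U\to\mathbb R^{p+q'}$ by $E_u\pi=\nabla\pi(u,0)$. Suppose that a subspace $\mathcal V$ of coefficients has not yet been measured. The next lemma shows that it affects at least $\dim\mathcal V/(p+1)$ directions of the gradient, except at points in a thin slab.

**Lemma 4.2.** Let $\mathcal V\subseteq\mathcal U$ be a nonzero subspace and let $\ell=\lceil\dim\mathcal V/(p+1)\rceil$. For every $t>0$, the set $\{u\in[-1,1]^p:\sigma_\ell(E_u|_{\mathcal V})\le t\}$ lies in a slab of width $Ct$.

*Proof.* See Appendix C.2.

Put $k_j=\lceil r_j^{-2}\rceil$ and $N^{(j)}=N_{k_j}$. The following inequality is the core of the argument.

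**Lemma 4.3.** Suppose that an online method satisfies (7). Let $i_1,i_2$ be positive integers with $\gamma^{i_2-1}>\gamma^{i_1}+s-2$. Then, with probability tending to one as $j\to\infty$, conditionally on $\mathcal A$,

$$
(p+1)\big(N^{(j+i_2)}-N^{(j+i_1)}\big)+\big(N^{(j+i_1)}-N^{(j-1)}\big)\ \ge\ D. \tag{9}
$$

*Proof.* See Appendix C.3.

Summing (9) over the levels gives the lower bound.

**Theorem 4.4.** Every online method that satisfies (7) on $\mathfrak P_s$ has

$$
\kappa\ \ge\ \frac{D}{p\log(1+1/p)+\log((s-2)(p+1))}\ \ge\ \frac{Q}{1+\log((s-2)(p+1))}.
$$

*Proof.* See Appendix C.4.

Thus no fixed amount of additional smoothness changes the leading constant as $p\to\infty$.

To combine the two bounds, take $R\le R_0$. Let $\kappa_q$ be the infimum of all $\kappa$ for which some online method satisfies $\hat z_k-z^\star=O_p(k^{-1/2})$ and $\mathbb P(N_k\le\kappa\log\log k)\to1$ on every problem in $\mathfrak P_3$.

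**Corollary 4.5.** The bounds (3) hold. Consequently, with absolute implied constants:

(a) $\kappa_m\asymp(d^2-m^2)/\log(d-m+1)$ for all $1\le m<d$, and (4) holds.

(b) If $p\to\infty$ and $d=o(Q)$, then $\kappa_q=(1+o(1))\,(p^2+2pq)/(2\log p)$.

(c) $\kappa_0=O((p^2+m)/\log d)$. In particular, $\kappa_m/\kappa_0\asymp\sqrt d$ when $m=p^2$.

*Proof.* See Appendix C.5.

## 5 Conclusion

Online derivative-free inference for (1) needs only a doubly logarithmic number of constraint evaluations, and the limiting distribution of DF-SSQP is attainable at that cost. In the regime of Corollary 4.5(b), the coefficient of $\log\log k$ is $p^2/(2\log p)$ for the primal solution plus $p/\log p$ for each multiplier that is kept current.

Several questions remain open. For fixed $p$, we determine $\kappa_m$ only up to an absolute constant. When few multipliers are reported and $d\gg Q$, the upper bound in (3) is dominated by the Jacobian rebuilds, and our lower bound does not match it. Finally, the method is local and assumes exact function values. Its block lengths were chosen to simplify the proof, and we make no claim about its finite-sample performance.

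## Appendix A. Preliminary Lemmas

The first lemma is a special case of the martingale functional central limit theorem (Helland, 1982).

**Lemma A.1.** Let $X_i$ be vector martingale differences with $\sup_i\mathbb E\|X_i\|^3<\infty$. Suppose their conditional covariances converge almost surely to a deterministic matrix $\Omega$. Then $t\mapsto k^{-1/2}\sum_{i\le tk}X_i$ converges weakly on $[0,1]$ to a Brownian motion with covariance $\Omega$.

**Lemma A.2.** Let $\theta$ be a standard Gaussian vector in finite dimension. Observe a bounded number of linear functionals of $\theta$, each chosen from the earlier observations, and let $\mathcal K$ be their common kernel. Let a matrix $\Lambda$ and a vector $v$ be functions of the observations. Then, for all $\epsilon,\tau>0$,

$$
\mathbb P\big(\|\Lambda\theta-v\|\le\epsilon,\ \|\Lambda|_{\mathcal K}\|\ge\tau\big)\le\epsilon/\tau .
$$

*Proof.* By induction on the number of observations, the projection of $\theta$ onto $\mathcal K^\perp$ is determined by them, and its projection onto $\mathcal K$ is conditionally standard Gaussian. Hence the component of $\Lambda\theta-v$ along a top left singular vector of $\Lambda|_{\mathcal K}$ is conditionally Gaussian with standard deviation $\|\Lambda|_{\mathcal K}\|$. If this is at least $\tau$, its density is at most $1/(\sqrt{2\pi}\,\tau)$. ∎

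## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 3.3

(a) The first and second differences have error $O(h)$, so $G_0=G^\star+O(\eta)$. Up to $O(\eta)$, the map $T$ is given by the formula for $T^\star$ with $P(G_0),S(G_0)$ in place of $P^\star,S^\star$. These projectors are Lipschitz functions of $G_0$ near $G^\star$, so $T=T^\star+O(\eta)$. Finally, $\tilde c(x^\star)=O(\eta)$ and $\nabla\tilde c(x^\star)=G_0+O(\eta)$.

(b) Let $a$ be the new center and put $e=x^\star-a$. Since $c(x)=G^\star(x-x^\star)+O(\rho^2)$ and $G_0^\dagger=(G^\star)^\dagger+O(\eta)$, we have $e=-P^\star(x-x^\star)+O(\eta\rho)$. Thus $e=O(\rho)$ and $e=P^\star e+O(\eta\rho)$. It follows that

$$
T[e,S^\star\cdot]=\nabla^2c(x^\star)[e,S^\star\cdot]+O(\eta\rho)=(G^\star-G(a))S^\star+O(\eta\rho). \tag{B.1}
$$

Next, $Y=G(a)Z+O(h)$ gives

$$
\bar G-G(a)=(A-G(a))(I-S(A))+O(h).
$$

The bounds on the old model give $A-G(a)=O(\eta)$ and $(A-G^\star)S^\star=O(\rho)$. Let $A_r$ consist of the last $m-q$ rows of $A$. The same rows of $G^\star S^\star$ vanish, so

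$$
(I-S(A))S^\star=A_r^\dagger A_rS^\star=O(\rho).
$$

For $q=m$ the left side is zero. Hence

$$
\bar G-G(a)=O(\eta),\qquad(\bar G-G(a))S^\star=O(\eta\rho). \tag{B.2}
$$

The new model has $\nabla\tilde c(x^\star)=\bar G+T[e,\cdot]=G^\star+O(\eta)$. By (B.1) and (B.2), it also has $(\nabla\tilde c(x^\star)-G^\star)S^\star=O(\eta\rho)$. Finally,

$$
\tilde c(x^\star)=c(a)+G(a)e+O(\eta\rho)=c(x^\star)+O(\eta\rho)=O(\eta\rho).\qquad∎
$$

### B.2 Proof of Lemma 3.4

The quotient $Y_t$ is an average of $\Delta_t^T\nabla F(\cdot;\xi_t)$ over a segment in the unit ball. By Jensen's inequality, the third moments of $Y_t$ and $v_b$ are uniformly bounded. Since $\mathbb E[\Delta\Delta^T]=I$, the vector $v_b+(Y_t-\Delta_t^Tv_b)\Delta_t$ has conditional mean $\nabla f(x_b)+O(h_b)$ given the past.

Let $X_t$ be this vector minus its conditional mean. Then $\sup_t\mathbb E\|X_t\|^3<\infty$ and

$$
n_b\zeta_b=\sum_{t\text{ in block }b}X_t+O(n_bh_b). \tag{B.3}
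$$

By Burkholder's inequality, $n_b^{3/2}\,\mathbb E\|\zeta_b\|^3$ is bounded. As $\delta_b=n_b^{-1/2}b^{0.4}$, Markov's inequality gives $\mathbb P(\|\zeta_b\|>\delta_b)=O(b^{-1.2})$, and the Borel–Cantelli lemma applies. The same argument with $v_b$ replaced by zero treats $v_{b+1}$. ∎

### B.3 Proof of Lemma 3.5

Write $P_b=P(G_b)$. Since $G_b=G^\star+O(\eta_b+\|e_b\|)$, we have

$$
\lambda_b-\lambda^\star=O(\eta_b+\|e_b\|+\|\zeta_b\|).
$$

The definitions of the two errors also give

$$
G_bS^\star=G^\star S^\star+T^\star[e_b,S^\star\cdot]+O(\epsilon_b+\eta_b\|e_b\|). \tag{B.4}
$$

Multiply the identity $P_bg_b=g_b+G_b^T\lambda_b$ by $S^\star$. Using (B.4), a Taylor expansion of $\nabla f$, and $\nabla f(x^\star)=-(G^\star)^T\lambda^\star$, we obtain

$$
S^\star P_bg_b=S^\star\big(\tilde He_b+\zeta_b+(G^\star)^T(\lambda_b-\lambda^\star)\big)+O(\varrho_b). \tag{B.5}
$$

A further multiplication by $P^\star$ yields $P^\star P_bg_b=P^\star(\tilde He_b+\zeta_b)+O(\varrho_b)$.

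The projectors $P_b$ and $P^\star$ have equal rank. Therefore, by (B.4),

$$
\|P_b-P^\star\|=\|(I-P_b)P^\star\|=\|G_b^\dagger G_bP^\star\|\le C(\epsilon_b+\|e_b\|)\le\tfrac12 .
$$

Now $P_bg_b-P^\star P_bg_b=(P_b-P^\star)P_bg_b$. This first gives $\|P_bg_b\|\le2\|P^\star P_bg_b\|$, and then

$$
P_bg_b=P^\star(\tilde He_b+\zeta_b)+O(\varrho_b). \tag{B.6}
$$

Inserting (B.6) into (B.5) proves (6).

Finally, $\tilde c(x_b)=\tilde c(x^\star)+G_be_b+O(\|e_b\|^2)$, so $G_b^\dagger\tilde c(x_b)=(I-P^\star)e_b+O(\varrho_b)$. Together with (B.6), this proves (5). ∎

### B.4 Proof of Lemma 3.6

**Contraction.** Let $M=P^\star(I-\alpha\tilde H)$. We have $\|\lambda^\star\|\le\Upsilon^2$, $\|\tilde H\|\le4\Upsilon^3$, and $P^\star\tilde HP^\star=P^\star H^\star P^\star$. Hence

$$
\|M\|^2=\|P^\star(I-\alpha\tilde H)^2P^\star\|\le1-2\alpha/\Upsilon+16\alpha^2\Upsilon^6=1-\alpha/\Upsilon .
$$

The projection does not increase the distance to $x^\star$, and $\eta_b+\|e_b\|\le CR$. By Lemma 3.4 and (5), there is $\vartheta=\vartheta(\Upsilon)<1$ such that, almost surely for all large $b$,

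$$
\|e_{b+1}\|\le\vartheta\|e_b\|+C(\epsilon_b+\delta_b). \tag{B.7}
$$

**One cycle.** Fix such a run and a large $i$. Put

$$
\omega=1+L/2,\qquad \bar\delta_i=\delta_{B_i},\qquad \chi_i=\max\{\|e_{B_i}\|,\bar\delta_i\}\le2R .
$$

Let $b_l=B_i^{1+l/2}$ for $0\le l\le L$, so that $\delta_{b_l}=\bar\delta_i^{1+l/2}$ and $b_L=B_{i+1}$. The model is constant on $[b_l,b_{l+1})$, and $b_{l+1}\ge2b_l$. Since $\delta_b$ decays polynomially, iterating (B.7) gives

$$
\|e_{b_{l+1}}\|\le C(\epsilon_{b_l}+\delta_{b_{l+1}}). \tag{B.8}
$$

We claim that, for $0\le l<L$,

$$
\|e_{b_l}\|\le C\chi_i^{1+l/2},\qquad\eta_{b_l}\le C\chi_i,\qquad\epsilon_{b_l}\le C\chi_i^{2+l/2}. \tag{B.9}
$$

Just before refresh $l$, the coarse error is at most $C\chi_i$, and both the fine error and $\|e_{b_l}\|$ are at most $C\chi_i^{1+l/2}$. For $l=0$ this follows from Lemma 3.3(a). For $l\ge1$ it follows from the claim for $l-1$ and (B.8). Also, $h_{b_l}\le\chi_i^{2+l/2}$. Lemma 3.3(b) then proves the claim for $l$. The constant grows at most $L\le2d$ times in this induction.

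**Successive cycles.** Take $l=L-1$ in (B.8) and (B.9) to get $\chi_{i+1}\le C(\chi_i^{\omega+1/2}+\bar\delta_{i+1})$. For $R_0$ small and a constant $C_1\ge1$, this implies

$$
\chi_{i+1}\le\max\{\chi_i^{\omega+1/4},\ C_1\bar\delta_{i+1}\},\qquad\text{where }\bar\delta_{i+1}=\bar\delta_i^{\,\omega}.
$$

If $\chi_i>C_1\bar\delta_i$ held for all large $i$, then $\log(1/\chi_i)$ would grow at least like $(\omega+1/4)^i$. This contradicts $\chi_i\ge\bar\delta_i$. So $\chi_i\le C_1\bar\delta_i$ for arbitrarily large $i$. Once $i$ is large the inequality persists, because $(C_1\bar\delta_i)^{\omega+1/4}\le\bar\delta_{i+1}$.

**Conclusion.** For large $i$ and $b_l\le b<b_{l+1}$, we have $\bar\delta_i^{1/2}\le B_{i+1}^{-1}\le1/b$. Thus (B.9) gives

$$
\eta_b\le C/b,\qquad\epsilon_b\le C\bar\delta_i^{1/2}\delta_{b_{l+1}}\le C\delta_b/b .
$$

Now (B.7) yields $\|e_b\|\le C\delta_b$ for large $b$, and the bound on $\varrho_b$ follows. ∎

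### B.5 Proof of Theorem 3.7

**Evaluation count.** Each cycle contains one rebuild and $L$ refreshes. If cycle $i$ has begun by sample $k$, then $(1+L/2)^i\le\log B_i\le\log(k+4)$. This proves the bound on $N_k$.

**Linear expansion.** Let $K_B=\sum_{b\le B}n_b\asymp B^{2L+6}$, and let bars denote weighted averages over $b\le B$. In this step, $\approx$ means equality up to $o(K_B^{-1/2})$ almost surely.

By Lemma 3.6, the projection is eventually inactive. The same lemma and summation by parts give

$$
\sum_{b\le B}n_b\varrho_b+\Big\|\sum_{b\le B}n_b(e_{b+1}-e_b)\Big\|=O(B^{L+2.9})=o(\sqrt{K_B}).
$$

Averaging (5), we obtain $(I-P^\star)\bar e+\alpha P^\star(\tilde H\bar e+\bar\zeta)\approx0$. The two terms are orthogonal, so each is $\approx0$. Add the second, divided by $\alpha$, to the average of (6). Since $S^\star\tilde HP^\star=S^\star H^\star P^\star$, the result is

$$
G^\star\bar e\approx0,\qquad S^\star\big(H^\star\bar e+\bar\zeta+(G^\star)^T(\bar\lambda-\lambda^\star)\big)\approx0. \tag{B.10}
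$$

The range of $I-S^\star$ is spanned by the last $m-q$ rows of $G^\star$. We can therefore alter the last $m-q$ entries of $\bar\lambda-\lambda^\star$ so that the vector in parentheses has no component in that range, without changing its $S^\star$-component. Call the altered vector $\nu$. Then $W^\star(\bar e,\nu)\approx-(\bar\zeta,0)$.

The matrix $W^\star$ is invertible by Assumption 3.1. Let $\Gamma$ be the block of $(W^\star)^{-1}$ formed by its first $d+q$ rows and first $d$ columns. Using (B.3), we conclude that

$$
\hat z_{K_B}-z^\star\approx-\Gamma\bar\zeta\approx-\frac1{K_B}\,\Gamma\sum_{t\le K_B}X_t. \tag{B.11}
$$

**Limit.** By continuity and the third-moment bound, the map $x\mapsto\nabla F(x;\xi)$ is continuous in $L^2$. In particular, $\mathbb E\nabla F(x^\star;\xi)=\nabla f(x^\star)$. Almost surely, $x_b\to x^\star$, $h_b\to0$ and $v_b\to\nabla f(x^\star)$. Hence the conditional covariance of $X_t$ converges almost surely to

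$$
\operatorname{Cov}\big(\Delta\Delta^T(\nabla F(x^\star;\xi)-\nabla f(x^\star))\big)=\Omega^\star .
$$

Lemma A.1 applies, and $\Gamma\Omega^\star\Gamma^T=\Sigma_q^\star$. The output is constant on $[K_B,K_{B+1})$, and $K_{B+1}/K_B\to1$. So (B.11) and the continuity of the Brownian limit give the functional convergence. ∎

### B.6 Proof of Proposition 3.8

We use the notation of Appendix B.5, with $S^\star=P^\star$. Since $\bar e=O_p(k^{-1/2})$, Taylor expansions of $\nabla f$ and $G$ give

$$
\bar g+\hat G^T\lambda^\star=H^\star\bar e+\bar\zeta+o_p(k^{-1/2}).
$$

Moreover, $\hat\lambda-\lambda^\star=-(\hat G^\dagger)^T(\bar g+\hat G^T\lambda^\star)$ and $\hat G\to G^\star$. Therefore

$$
(G^\star)^T(\hat\lambda-\lambda^\star)=-(I-P^\star)(H^\star\bar e+\bar\zeta)+o_p(k^{-1/2}).
$$

By (B.10), both $G^\star\bar e$ and $P^\star(H^\star\bar e+\bar\zeta)$ are $o(k^{-1/2})$. Thus $W^\star(\bar e,\hat\lambda-\lambda^\star)=-(\bar\zeta,0)+o_p(k^{-1/2})$. The claim follows from $\sqrt k\,\bar\zeta\Rightarrow\mathcal N(0,\Omega^\star)$. ∎

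## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 4.1

Level $j$ has at most $Cr_j^{-p}$ cells, so $\mathbb E\max_K\|\pi_{j,K}\|\le C\gamma^{j/2}$. Terms of the same level have disjoint supports. Hence the series converges in $C^s$ almost surely, and

$$
\mathbb E\|\Phi\|_{C^s}\le C\sum_{j\ge j_0}j^s\gamma^{-j/2}.
$$

For large $j_0$, Markov's inequality and the independence of $\mu$ give $\mathbb P(\mathcal A)>0$.

On $\mathcal A_0$, the map $\Psi(y)=y+\nabla_y\Phi(y,0)$ satisfies $\|\nabla\Psi-I\|\le1/10$, so it is a diffeomorphism of $\mathbb R^p$. The unique KKT point has $y^\star=\Psi^{-1}(\mu)$, $w^\star=0$ and last coordinate $\Phi(y^\star,0)$.

On $\mathcal A$, this point has norm less than $R$. The required derivatives of $f$ and $c$ are bounded by $2$ on the unit ball, and $\sigma_m(G^\star)\ge0.9$. Tangent vectors have the form $(u,0,\nabla_y\Phi^Tu)$, and the Lagrangian curvature along them is $u^T(I+\nabla_y^2\Phi)u\ge0.9\|u\|^2$. Thus the problem belongs to $\mathfrak P_s$.

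Given $\mathcal H_k$, the vector $\mu$ has law $\mathcal N(\mu_k,I/(k+1))$, where $\mu_k=(k+1)^{-1}\sum_{i\le k}\xi_i$. Put $y_k=\Psi^{-1}(\mu_k)$. Since $\|\Psi(y)-\mu_k\|\ge\|y-y_k\|/2$, a change of variables gives the density bound. Integrating it over a slab gives the last claim. ∎

### C.2 Proof of Lemma 4.2

Call the set $\mathcal Z$. It is compact. We may assume that it lies in no hyperplane. We may also assume that $t$ is small, since the whole cube lies in a slab of width $2$.

Choose $u_0,\dots,u_p\in\mathcal Z$ spanning a simplex of maximal volume. By Cramer's rule, every point of $\mathcal Z$ has barycentric coordinates in $[-1,1]$ with respect to this simplex.

For each $i$, there is a subspace of $\mathcal V$ of codimension at most $\ell-1$ on which $\|E_{u_i}\pi\|\le t\|\pi\|$. Since $(p+1)(\ell-1)<\dim\mathcal V$, these subspaces share a unit vector $\pi$. The map $u\mapsto E_u\pi$ is affine, so

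$$
\|E_u\pi\|\le(p+1)t\qquad\text{for all }u\in\mathcal Z .
$$

Every coefficient of $\pi$ appears, multiplied by one or two, as a coefficient of this affine map. Hence some component $\beta^Tu+\beta_0$ of the map has $\|\beta\|+|\beta_0|\ge D^{-1/2}$. Evaluating it at $u_0$ gives $|\beta_0|\le\sqrt p\,\|\beta\|+(p+1)t$. For small $t$, this forces $\|\beta\|\ge1/C$. Therefore $\{u:|\beta^Tu+\beta_0|\le(p+1)t\}$ is a slab of width at most $Ct$ that contains $\mathcal Z$. ∎

### C.3 Proof of Lemma 4.3

We say that a statement holds *with high probability* if the part of $\mathcal A$ on which it fails has probability tending to zero as $j\to\infty$.

Let $\hat z$ be the report at time $k_{j+i_2}$, with components $\hat y$ and $\hat\lambda'$. Note that $r_{j+i_2-1}\asymp k_{j+i_2}^{-1/(2\gamma)}$ and $\log\log k_j=j\log\gamma+O(1)$. By (7) and dominated convergence over the random problem, with high probability

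$$
N^{(j+i_2)}\le j^2,\qquad\|\hat z-z^\star\|\le r_{j+i_2-1}. \tag{C.1}
$$

For a given $j$, we may therefore halt the method, and let it report zero, if it asks for more than $j^2$ constraint values. We run this halted method on every realization of $(\Phi,\mu)$. In particular, we do not condition the Gaussian prior on $\mathcal A$. A query is said to lie in a cell if its $y$-component does.

**Step 1: the relevant cell has not been visited.** Let $K$ be the cell of level $j$ that contains $y^\star$, and put $u^\star=(y^\star-y_K)/r_j$. By Lemma 4.1 with $k=0$, the point $y^\star$ has bounded density. So $u^\star\in[-1+2/j,1-2/j]^p$ with high probability.

The queries made by time $k_{j-1}$ are $\mathcal H_{k_{j-1}}$-measurable. If one of them lies in $K$, then $y^\star$ lies in a slab of width $4r_j$ around that query. By Lemma 4.1, this has probability at most $Cj^2r_j/r_{j-1}\to0$.

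Let $\mathcal V\subseteq\mathcal U$ consist of those $\pi$ for which $\psi_j\pi$ vanishes at all rescaled queries made in $K$ by time $k_{j+i_1}$. Each query imposes one linear condition. Thus, with high probability,

$$
\dim\mathcal V\ge D-\big(N^{(j+i_1)}-N^{(j-1)}\big). \tag{C.2}
$$

If $\mathcal V=\{0\}$, then (9) follows. Otherwise, put $\ell=\lceil\dim\mathcal V/(p+1)\rceil$.

**Step 2: the solution avoids the exceptional slab.** Let $k=k_{j+i_1}$. By Lemma 4.1, $\|y^\star-y_k\|\le r_j/j$ with high probability. In that case $K$ is the cell containing $y_k$. The latter cell and its associated subspace are $\mathcal H_k$-measurable.

Apply Lemma 4.2 to this subspace with

$$
t_j=\frac{r_{j+i_1}}{j\,r_j}.
$$

In the variable $y$, the exceptional set lies in a slab of width $Cr_jt_j$. By Lemma 4.1, it contains $y^\star$ with conditional probability at most $C/j$. Hence, with high probability,

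$$
\sigma_\ell(E_{u^\star}|_{\mathcal V})>t_j. \tag{C.3}
$$

**Step 3: an accurate report requires $\ell$ more evaluations.** Condition on $\mu$, all samples, the seed, and all levels of $\Phi$ other than $j$. The coefficients of level $j$ form a standard Gaussian vector $\theta$, and each evaluation of $c$ reveals one linear functional of $\theta$. Let $\mathcal K$ be the common kernel of the functionals revealed by time $k_{j+i_2}$.

The report is determined by these observations. So we can write

$$
\nabla\Phi(\hat y,0)-(\mu-\hat y,-\hat\lambda')=\Lambda\theta-v,
$$

where $\Lambda$ and $v$ are also determined by them. By (8) and (C.1), this residual has norm at most $Cr_{j+i_2-1}$ with high probability.

Suppose that $N^{(j+i_2)}-N^{(j+i_1)}\le\ell-1$. Identify $\mathcal V$ with a space of coefficient vectors supported on the cell $K$. Then $\mathcal K\cap\mathcal V$ has codimension at most $\ell-1$ in $\mathcal V$. By (C.3), it contains a unit vector $\pi$ with $\|E_{u^\star}\pi\|\ge t_j$.

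Put $\hat u=(\hat y-y_K)/r_j$. Since $i_2-1>i_1$, (C.1) gives $\|\hat u-u^\star\|=o(t_j)$, and $t_j\le1/j$. Hence $\psi_j=1$ near $(\hat u,0)$, and $\|E_{\hat u}\pi\|\ge t_j/2$. It follows that

$$
\|\Lambda|_{\mathcal K}\|\ge\tfrac12\gamma^{-j}r_j^{s-1}t_j .
$$

By Lemma A.2, the probability that this bound and the residual bound both hold is at most

$$
\frac{Cj\gamma^j\,r_{j+i_2-1}}{r_j^{s-2}\,r_{j+i_1}}
=Cj\gamma^j\exp\big(-\gamma^j(\gamma^{i_2-1}-\gamma^{i_1}-s+2)\big)\longrightarrow0 .
$$

Therefore $N^{(j+i_2)}-N^{(j+i_1)}\ge\ell\ge\dim\mathcal V/(p+1)$ with high probability. Combining this with (C.2) proves (9). ∎

### C.4 Proof of Theorem 4.4

Work conditionally on $\mathcal A$. By Lemma 4.3 and Markov's inequality, (9) fails for only $o_p(J)$ of the indices $j_0\le j\le J$. Its left side is always nonnegative. Summing over these indices and telescoping gives

$$
\big((p+1)(i_2-i_1)+i_1+1\big)\,N^{(J+i_2)}\ge D\,(J-o_p(J)).
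$$

By (7) and dominated convergence, $N^{(J+i_2)}\le\kappa(J\log\gamma+O(1))$ with probability tending to one. Hence

$$
\kappa\,\big((p+1)(i_2-i_1)+i_1+1\big)\log\gamma\ge D .
$$

This holds for every $\gamma>1$ and every admissible pair $(i_1,i_2)$. Let $i_1$ be the smallest positive integer with $\gamma^{i_1}\ge(s-2)p$, and let $i_2$ be the smallest admissible integer. As $\gamma\downarrow1$,

$$
i_1\log\gamma\to\log((s-2)p),\qquad i_2\log\gamma\to\log((s-2)(p+1)).
$$

The factor multiplying $\kappa$ therefore tends to

$$
(p+1)\log(1+1/p)+\log((s-2)p)=p\log(1+1/p)+\log((s-2)(p+1)).
$$

This proves the first inequality. The second follows from $D\ge Q$ and $p\log(1+1/p)\le1$. ∎

### C.5 Proof of Corollary 4.5

Theorem 3.7 and Theorem 4.4 with $s=3$ give (3). Since $p(p+q)\le2Q$, we have $L(p+q+2)\le6LQ/p$.

For (b), take $L=2\lceil p/\log p\rceil$. The numerator of the upper bound is then $(1+o(1))Q$, and its denominator is $(1+o(1))\log p$. This matches the lower bound.

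For (a), note that $q=m$ gives $Q=(d^2-m^2+p)/2$ and $d\le2Q/p$. Taking $L=2p$ proves the order bound. The condition $d=o(Q)$ holds uniformly in $m$ as $p\to\infty$, so (b) gives (4).

For (c), take $L=2\lceil p+m/p\rceil$, which lies between $2\sqrt d$ and $2d$. The numerator is $O(p^2+m)$ and the denominator is at least $\frac12\log d$. When $m=p^2$, this bound, (3) and part (a) give $\kappa_0\asymp p^2/\log(p+1)$ and $\kappa_m\asymp p^3/\log(p+1)$. Their ratio has order $p\asymp\sqrt d$. ∎
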